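# A rank-sum test for multi-arm trials with multivariate longitudinal data that is never less efficient than least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trials with several longitudinal endpoints are often analyzed by ranking each outcome at each visit and adding the ranks, as in the Longitudinal Rank-Sum Test (LRST) and its multi-arm version. For a single measurement, ranking is known to be safe: the Wilcoxon test keeps at least 86.4% of the efficiency of the $t$-test, and the normal-scores test keeps all of it. We show that both guarantees fail for sums of dependent ranks. With $d$ positively dependent measurements, the worst-case efficiency of the LRST has exact order $d^{-1/3}$, and no fixed smooth score does better. We then restore the full guarantee under arbitrary dependence. Scores computed from the ranks by a convex program give a multi-arm permutation test of exact level. For a prespecified profile of effects, this test is asymptotically at least as efficient as the corresponding least-squares test with positive weights, for every joint distribution with finite variances and finite Fisher information. The limiting score is the only additive rank score with this property, and we give the sharp bound when the profile is misspecified.

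## 1. Introduction

Trials in Alzheimer's disease and related disorders follow several clinical scales over many visits, often at several doses. The primary analysis has to reduce each subject's record to one direction of benefit. The scales are skewed, their units are largely conventional, and little is known in advance about their joint distribution.

Two kinds of global test are in use. Least-squares tests compare a weighted sum of the raw measurements between arms. They include O'Brien's OLS and GLS tests [4] and, for complete data, the Wald tests of linear mixed models. Rank-sum tests rank each measurement first [4, 5]. Xu, Ghosh and Luo [2] developed this approach into the LRST, for which sample size formulas are available [3], and Ghosh and Luo [1] extended it to several doses with a shared control. A main argument for the LRST is that it saves patients, and the evidence for this comes from simulation. A trial designer also needs to know how much ranking can cost when the distribution is not one of those simulated.

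For one measurement the answer is classical. Relative to the $t$-test, the Wilcoxon test has Pitman efficiency at least $108/125$ (Hodges and Lehmann [6]), and the normal-scores test has efficiency at least $1$ (Chernoff and Savage [7]). These bounds do not carry over to the componentwise rank analogues of Hotelling's test [8, 9]. The multivariate versions that we know of restrict the dependence. They assume elliptical symmetry [10], or, for optimal-transport ranks, ellipticity or independent components up to a linear map [11]. For clustered data, efficiencies have been computed in particular models [12]. Adaptive tests [13] can be fully efficient, but they estimate the density from the raw values and so lose invariance to the choice of scale.

We prove a Chernoff–Savage theorem for rank sums that does not restrict the form of the dependence. The scores have to depend on the copula, which is the part of the distribution that ranks can estimate. We identify these scores, prove that they are unique, and construct a test that attains the bound. We also show that fixed scores cannot work.

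The one-dimensional case of our argument is the proof of Gastwirth and Wolff [14]. Our convex program is an infinite-dimensional relative of the diagonal scaling of a positive definite matrix [15], known in finance as equal risk contribution [16]. The new step is to scale the covariance kernel of the copula in this way and to use the scaling factors as slopes of rank scores.

Section 2 contains the methods and results. Section 3 gives closed-form efficiency calculations, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. Methods

We first define the efficiencies to be compared. We then construct the population scores and the multi-arm test, and finally show what cannot be improved.

### 2.1 Rank-sum and least-squares tests

The trial has a control arm $a=0$ and doses $a=1,\dots,A$. Arm $a$ has $n_a$ subjects, $N=\sum_a n_a$, and $n_a/N\to\lambda_a>0$. Each subject provides $d=TK$ measurements, for $K$ outcomes at $T$ visits. We index them by $j$ and take larger values to be better.

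Let $X$ be the vector of a control subject. Its coordinates have finite variances, densities $f_j$, distribution functions $F_j$ and quantile functions $Q_j$. Put $p_j=f_j\circ Q_j$ and $U_j=F_j(X_j)$. The law $C$ of $U=(U_1,\dots,U_d)$ is the copula. Under the local alternatives, subjects are independent and those in arm $a$ are distributed as
$$X+\mu_a\delta/\sqrt N,\qquad \mu_0=0,\quad \mu_a\ge0,\quad \delta_j\ge0. \tag{1}$$

A *score vector* $J=(J_1,\dots,J_d)$ consists of nondecreasing, locally absolutely continuous, square-integrable functions on $(0,1)$. Write
$$S_J=\sum_j\{J_j(U_j)-EJ_j(U_j)\},$$
and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote covariance and standard deviation. The test that adds a subject's scored ranks has the classical Pitman slope [18]
$$e(J)=\frac{m(J)}{\|S_J\|},\qquad m(J)=\sum_j\delta_j\int_0^1J_j'(u)\,p_j(u)\,du. \tag{2}$$
We take (2) as the definition of the slope. The LRST corresponds to $J_j(u)=u$, and normal scores to $J_j=\Phi^{-1}$.

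The least-squares test with weights $w$ compares the means of $w^\top X$. Its slope is
$$e_w=w^\top\delta/\sigma_w,\qquad \sigma_w=\|w^\top X\|,$$
where we assume $w^\top\delta>0$ and $\sigma_w>0$. Relative efficiency is the ratio of squared slopes. Except in Theorem 3(c) and Remark 2, all $w_j\ge0$. Measurement $j$ then carries the *share*
$$\tilde\nu_j=w_j\delta_j/w^\top\delta$$
of the least-squares signal. The shares all equal $1/d$ for the random-intercept model with a common effect at every visit, and for O'Brien's OLS test with equal standardized effects.

The analysis of the actual test uses the standard regularity condition:

**(R)** $X$ has a joint density $f$, and $\sqrt f$ has a square-integrable weak gradient.

Under (R), write $\ell=-\delta^\top\nabla f(X)/f(X)$.

### 2.2 Balanced scores

Fix design shares $\nu_j>0$ with $\sum_j\nu_j=1$, and put
$$B=\sum_j\sqrt{\nu_j\tilde\nu_j}.$$
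Thus $B\le1$, with equality when $\tilde\nu=\nu$.

To motivate the construction, suppose that a score vector satisfies the *balance equations*
$$J_j'(u)\,\bigl\langle S_J,\,1\{U_j>u\}\bigr\rangle=\nu_j\qquad\text{for all $j$ and almost all $u$.}\tag{3}$$
They say that every step in the rank of measurement $j$ contributes equally to the variance of the subject total. Integrating and summing gives $\|S_J\|=1$. Since $dQ_j(u)\ge du/p_j(u)$,
$$\sigma_w\ge\langle S_J,w^\top X\rangle=\sum_jw_j\int\langle S_J,1\{U_j>u\}\rangle\,dQ_j(u)\ge\sum_j\nu_jw_j\int_0^1\frac{du}{J_j'p_j}.$$
Multiplying by $m(J)$ and applying the Cauchy–Schwarz inequality gives
$$\sigma_w\,m(J)\ge\Bigl(\sum_j\sqrt{\nu_jw_j\delta_j}\Bigr)^2,\qquad\text{that is,}\qquad e(J)\ge B^2e_w. \tag{4}$$
Equations (3) involve only the copula, whereas (4) holds for all margins.

We do not assume that (3) has a solution. Instead we use the convex functional of which (3) is the stationarity condition. Let $\mathcal J$ be the set of bounded score vectors, and define
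$$L(J)=\tfrac12\|S_J\|^2-\sum_j\nu_j\int_0^1\log J_j'(u)\,du\in(-\infty,\infty],\qquad L_*=\inf_{\mathcal J}L. \tag{5}$$
Call $C$ *nondegenerate* if $L_*>-\infty$. In that case let $e_*$ be the infimum of $\liminf_k e(J^k)$ over all minimizing sequences $J^k\in\mathcal J$.

**Theorem 1.** *In (a)–(c), let $C$ be any nondegenerate copula.*

*(a) There is a unique $S_*\in L^2(C)$, the **balanced score**, such that $S_{J^k}\to S_*$ along every minimizing sequence. It depends only on $C$ and $\nu$, and $\|S_*\|=1$.*

*(b) For all margins, all $\delta\ge0$ and all $w\ge0$,*
$$\frac{e_*^2}{e_w^2}\ \ge\ \Bigl(\sum_j\sqrt{\nu_j\tilde\nu_j}\Bigr)^4. \tag{6}$$
*If $\tilde\nu=\nu$, the efficiency is therefore at least $1$. It exceeds $1$ unless $S_*$ is the standardized version of $w^\top X$.*

*(c) Take $w=(1,\dots,1)$ and $\delta=\nu$. Every score vector $G$ with $\|S_G\|=1$ satisfies $\langle S_*,S_G\rangle\ge0$ and*
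$$\inf_{\text{margins}}\ \frac{e(G)^2}{e_w^2}\le\langle S_*,S_G\rangle^2 .$$
*Hence $G$ has efficiency at least $1$ for all margins only if $S_G=S_*$.*

*(d) Under (R), the copula is nondegenerate and $e_*=\langle S_*,\ell\rangle$. If a copula is degenerate and all $\delta_j>0$, then $\sup_{\mathcal J}e(J)=\infty$.*

*(e) For a Gaussian copula with nonsingular correlation matrix $\Gamma$, we have $S_*=\sum_js_j\Phi^{-1}(U_j)$, where $s>0$ solves $s_j(\Gamma s)_j=\nu_j$. For all positive $\nu$ and $\tilde\nu$, the constant in (6) is the best that holds for all distributions.*

For $d=1$, parts (b) and (e) give the Chernoff–Savage theorem. Part (d) shows that the excluded copulas are those for which rank-sum tests already have unbounded slope.

### 2.3 The multi-arm test

Pool the $N$ subjects and let $R_{ij}$ be the rank of subject $i$ on measurement $j$, with any ties broken at random. The unknowns are the increments $x_{jr}>0$ of the $j$th score between ranks $r$ and $r+1$. They give the subject totals
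$$S_i=\sum_j\sum_{r<R_{ij}}x_{jr}.$$
Choose the increments to minimize
$$\frac1{2N}\sum_{i=1}^N(S_i-\bar S)^2-\sum_j\frac{\nu_j}{N-1}\sum_{r=1}^{N-1}\log x_{jr}\qquad\text{subject to}\qquad\sum_{j,r}x_{jr}\le M_N. \tag{7}$$
Here $M_N$ is any sequence with $M_N\to\infty$ and $M_N=o(N^{1/4})$.

The program is strictly convex and has a unique solution. Its gradient takes $O(dN)$ operations to compute, and it uses neither the treatment labels nor any density estimate. For $d=1$, when the constraint is inactive, its stationarity condition is a rescaling of the recursion shown in [17] to approximate the normal distribution.

Let $\bar S_a$ be the mean of the totals in arm $a$, and let $\hat s^2=N^{-1}\sum_i(S_i-\bar S)^2$. Define
$$Z_a=\frac{\bar S_a-\bar S_0}{\hat s\sqrt{1/n_a+1/n_0}},\qquad \mathcal T=\max_{1\le a\le A}Z_a, \tag{8}$$
with $Z_a=0$ if $\hat s=0$. Following the permutation principle of [19], reject when at most a fraction $\alpha$ of the relabelings of subjects give a value at least $\mathcal T$. The scores are computed only once. The test is unchanged by strictly increasing transformations of the individual measurements.

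Put $v_a=(1/\lambda_a+1/\lambda_0)^{1/2}$. Let $(W_1,\dots,W_A)$ be centered normal with unit variances and Dunnett's correlations $1/(\lambda_0v_av_b)$ [20].

**Theorem 2.** *(a) If all arms have the same distribution, the test has level at most $\alpha$ at every sample size.*

*(b) Under (R) and (1), $(Z_a)_a$ converges in distribution to $(W_a+e_*\mu_a/v_a)_a$. The permutation critical value converges in probability to the $1-\alpha$ quantile of $\max_aW_a$.*

*(c) The least-squares version of (8), with $S_i=w^\top X_i$, has the same limit with $e_w$ in place of $e_*$. The Pitman efficiency of the rank test is therefore at least $B^4$. If $\tilde\nu=\nu$, its limiting power is at least that of the least-squares test. If in addition the dose arms have equal sizes and one $\mu_a$ is strictly largest, the same holds for the probability that the largest $Z_a$ identifies that dose.*

**Remark 1 (estimated weights).** Theorem 2 remains true if (7) uses positive shares $\hat\nu$ computed from the pooled data without labels, provided that $(\hat\nu-\nu)\log M_N\to0$ in probability under the null hypothesis. One may take $\hat\nu_j\propto\delta_j(\hat\Sigma^{-1}\delta)_j$, where $\hat\Sigma$ is the pooled covariance matrix. The test then matches or beats GLS for the profile $\delta$ whenever these shares have positive limits. With this choice the shares depend on the raw scale.

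**Remark 2 (baseline adjustment).** Baseline variables may be appended as coordinates with $\delta_j=0$. Give them no logarithmic term, allow their scores to be arbitrary absolutely continuous functions, and count their total variation in the constraint of (7). The bound (6) and Theorem 2 then hold against least-squares tests with weights of either sign on these coordinates. This covers analysis of covariance.

### 2.4 Fixed scores and negative weights

The next result shows that the scores must depend on the copula, and that the sign condition on $w$ is needed. Recall that $X$ is positively quadrant dependent if
$$D_{jk}(u,v):=P(U_j\le u,U_k\le v)-uv\ge0\qquad\text{for all }j,k,u,v.$$

**Theorem 3.** *In (a) and (b), the coordinates have a common margin and $w=\delta=(1,\dots,1)$.*

*(a) Suppose that all measurements receive the same square-integrable score $J_0$, which has a continuous positive derivative on $(0,1)$. For each $d$ there is an exchangeable, positively quadrant dependent law under which the efficiency is at most $c(J_0)\,d^{-1/3}$. Without positive dependence, the infimum of the efficiency is $0$ already for $d=2$.*

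*(b) Under positive quadrant dependence, the efficiency of the LRST is at least $d^{-1/3}/61$. Its worst case thus has exact order $d^{-1/3}$.*

*(c) Let $\Sigma$ be positive definite, let all $\delta_j>0$, and suppose that $w=\Sigma^{-1}\delta$ has a negative coordinate. For the copula of $N(0,\Sigma)$ there is $\kappa<1$ such that every score vector has efficiency at most $\kappa$ for some margins.*

## 3. Efficiency calculations

The values below follow from (2) and Theorem 1. No simulation is involved.

**Normal data.** Take one outcome, a common effect, and correlation $\rho$ between any two visits. The efficiency of the LRST relative to the mixed model is
$$\frac{1+(T-1)\rho}{\pi/3+2(T-1)\arcsin(\rho/2)}.$$
This equals $0.977$ for $T=6$ and $\rho=0.6$. The balanced test has efficiency $1$.

**Two latent subgroups.** Let $X_t=b+\varepsilon_t$, where $b$ equals $0$ or $h$ with equal probability and the errors are independent $N(0,1/2)$. Then $\int f_t^2=\{\phi(0)+\phi(h)\}/2$, and the two values of $E(U_t\mid b)$ differ by $\Phi(h)-1/2$. As $T\to\infty$, the efficiency of the LRST tends to
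$$\left[\frac{h\{\phi(0)+\phi(h)\}}{2\Phi(h)-1}\right]^2,$$
which is $0.837$ at $h=1.5$. The Hodges–Lehmann bound therefore fails even in a random-intercept model with normal errors. The balanced test has efficiency at least $1$ for every $T$.

**A growing effect.** Take $T=6$ and $K=2$, as in the trial analyzed in [1]. Suppose that the standardized effect on both outcomes is proportional to the visit number $t$, and compare with O'Brien's OLS test. Design shares proportional to $t$ guarantee efficiency at least $1$. Equal design shares still guarantee $\{(\sum_{t\le6}\sqrt t)^2/126\}^2=0.867$. Both guarantees hold for every joint distribution satisfying (R).

## 4. Conclusion

Adding ranks across outcomes and visits can lose an arbitrarily large part of the efficiency of least squares. The loss comes from the use of fixed scores, and it disappears when the scores are balanced against the observed dependence. A trial sized by the normal-theory formula can then be analyzed by ranks with no first-order loss of power. Because the test is invariant, the comparison holds on any monotone scale on which the treatment acts as a shift.

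The efficiency results concern local shifts, a fixed number of continuous measurements, and complete data. We have not studied finite-sample power. The null hypothesis is equality of distributions, which is narrower than the hypothesis of zero average relative effect in [1, 2]. Applying the test to each subset of doses together with the control gives a closed procedure with strong familywise error control for these hypotheses. Dropout and heavily tied scales need further work.

## Appendix. Proofs

Integrals without limits are over $(0,1)$. Write $H_j(J)=\int\log J_j'$ and $g(J)=L(J)-L_*$.

For almost every $u$ we have $0<p_j(u)<\infty$ and $Q_j'(u)=1/p_j(u)$. This follows by differentiating $F_j(Q_j(u))=u$, since $F_j'=f_j\in(0,\infty)$ at $F_j$-almost every point.

### A.1 Proof of Theorem 1

**Part (a).** Concavity of the logarithm and the parallelogram identity give, for $J,G\in\mathcal J$ with finite $L$,
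$$\tfrac12L(J)+\tfrac12L(G)-L\bigl(\tfrac{J+G}2\bigr)\ge\tfrac18\|S_J-S_G\|^2. \tag{9}$$
Hence $\|S_J-S_G\|^2\le4\{g(J)+g(G)\}$. All minimizing sequences therefore have a common limit $S_*$, and
$$\|S_J-S_*\|^2\le4g(J). \tag{10}$$

For $c>0$,
$$L(cJ)=L(J)+\tfrac12(c^2-1)\|S_J\|^2-\log c\ \ge\ L_*.$$
Along a minimizing sequence this gives $\tfrac12(c^2-1)\|S_*\|^2\ge\log c$ for all $c>0$. Equality holds at $c=1$, so the two sides have equal derivatives there. Thus $\|S_*\|=1$.

**A variational inequality.** Let $J\in\mathcal J$ have $L(J)<\infty$, so that $J_j'>0$ almost everywhere. Let $G_1,\dots,G_d$ be nondecreasing and square-integrable. They need not be continuous, and $G_j'$ denotes the almost-everywhere derivative. We claim that for every $t>0$,
$$\sum_j\nu_j\int\frac{G_j'}{J_j'+tG_j'}\ \le\ \frac{g(J)}t+\langle S_J,S_G\rangle+\frac t2\|S_G\|^2. \tag{11}$$

If $G\in\mathcal J$, the inequality $L(J+tG)\ge L_*$ reads
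$$\sum_j\nu_j\int\log\Bigl(1+\frac{tG_j'}{J_j'}\Bigr)\le g(J)+t\langle S_J,S_G\rangle+\frac{t^2}2\|S_G\|^2 .$$
Then (11) follows from $\log(1+y)\ge y/(1+y)$.

If $G$ is only bounded, extend each $G_j$ by $G_j(1-)$ to the right of $1$, and apply this case to $G_j^h(u)=h^{-1}\int_u^{u+h}G_j$. As $h\downarrow0$, we have $G_j^h\to G_j$ in $L^2$ and $(G_j^h)'\to G_j'$ almost everywhere. The integrands on the left of (11) are bounded by $1/t$, so the inequality passes to the limit.

For general $G$, truncate each $G_j$ at $\pm k$ and let $k\to\infty$ in the same way.

**Part (b).** Take $G_j=w_jQ_j$. Then $S_G=w^\top(X-EX)$ and $p_jG_j'=w_j$ almost everywhere. For any $\gamma>0$, the arithmetic–geometric mean inequality gives
$$\frac{\nu_jG_j'}{J_j'+tG_j'}+\gamma\,\delta_jp_j\,(J_j'+tG_j')\ge2\sqrt{\gamma\,\nu_j\delta_jw_j}.$$
Integrate, sum over $j$, and use (11). With $b=\sum_j\sqrt{\nu_j\delta_jw_j}=B\sqrt{w^\top\delta}>0$, we obtain
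$$2b\sqrt\gamma\le\frac{g(J)}t+\langle S_J,w^\top X\rangle+\frac t2\sigma_w^2+\gamma\,m(J)+\gamma t\,w^\top\delta .$$

Take a minimizing sequence and put $m_*=\liminf m(J^k)$. By (a), $m_*=\liminf e(J^k)$. We may assume that $m_*$ is finite. Letting $k\to\infty$ and then $t\downarrow0$ yields
$$2b\sqrt\gamma\le r\sigma_w+\gamma m_*\qquad\text{for all }\gamma>0,$$
where $r$ is the correlation of $S_*$ with $w^\top X$. This forces $r>0$, $m_*>0$ and $r\sigma_wm_*\ge b^2$. Consequently
$$e_*\ge B^2e_w/r .$$
Since $r\le1$, with equality only if $S_*$ is the standardized $w^\top X$, both assertions follow.

**Part (c).** Let $J^k$ be a minimizing sequence with $L(J^k)<\infty$. Choose the margins with quantile functions $Q_j=J_j^k+tG_j$. These are locally absolutely continuous with almost everywhere positive derivative. The margins therefore have densities, and their variances are finite. For them,
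$$m(G)=\sum_j\nu_j\int\frac{G_j'}{(J_j^k)'+tG_j'},\qquad e_w=\frac1{\|S_{J^k}+tS_G\|}.$$
By (11) and (a),
$$0\le\limsup_k\frac{e(G)}{e_w}\le\bigl(\langle S_*,S_G\rangle+t/2\bigr)(1+t).$$
Now let $t\downarrow0$.

**Part (d).** Suppose that all $\delta_j>0$, and let $J\in\mathcal J$ have $L(J)<\infty$. By Jensen's inequality,
$$m(J)\ge\exp\sum_j\nu_j\Bigl\{\log\frac{\delta_j}{\nu_j}+H_j(J)+\int\log p_j\Bigr\}.$$
The normal law maximizes entropy at given variance, so
$$\int\log p_j=E\log f_j(X_j)\ge-\tfrac12\log(2\pi e\operatorname{Var}X_j).$$
Also $L(J)\ge\log\|S_J\|-\sum_j\nu_jH_j(J)$. Therefore $m(J)>0$ and
$$e(J)\ge c\exp\{-L(J)\}, \tag{12}$$
with $c>0$ independent of $J$. This proves the assertion about degenerate copulas.

Under (R), both $f$ and its weak gradient are integrable. Each $f_j$ is then bounded and absolutely continuous, with integrable derivative. For $J\in\mathcal J$ the function $J_j\circ F_j$ is bounded and absolutely continuous. Integration by parts gives, for any $\delta$,
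$$E\{J_j(U_j)\,\ell\}=-\delta_j\int_{\mathbb R}J_j(F_j(x))f_j'(x)\,dx=\delta_j\int J_j'p_j .$$
Thus $m(J)=\langle S_J,\ell\rangle$ and $e(J)\le\|\ell\|<\infty$. Applying (12) with $\delta=\nu$ shows that $L_*>-\infty$. Finally, for any $\delta\ge0$, part (a) gives $e(J^k)\to\langle S_*,\ell\rangle$ along every minimizing sequence.

**Part (e).** The copula is nondegenerate by (d). The strictly convex function $\tfrac12s^\top\Gamma s-\sum_j\nu_j\log s_j$ has a minimizer on the positive orthant, and this minimizer solves $s_j(\Gamma s)_j=\nu_j$. For $J_j=s_j\Phi^{-1}$,
$$\langle S_J,1\{U_j>u\}\rangle=(\Gamma s)_j\,\phi(\Phi^{-1}(u)).$$
Hence (3) holds. By (4) and part (c), $S_J=S_*$.

For sharpness, let all off-diagonal entries of $\Gamma$ equal $\rho$, and let $\rho\uparrow1$. Then $s\to\nu$. Take normal margins with standard deviations $\tau_j=\sqrt{\nu_j\tilde\nu_j}$, together with $w=(1,\dots,1)$ and $\delta=\tilde\nu$. We obtain
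$$e_*=\sum_j\frac{s_j\tilde\nu_j}{\tau_j}\to B,\qquad e_w\to\frac1{\sum_j\tau_j}=\frac1B .$$
The efficiency tends to $B^4$. ∎

### A.2 Proof of Theorem 2

Under the null hypothesis the labels are uniformly allocated given the pooled sample, and the totals do not depend on the labels. This proves (a). In Steps 1–3 all $\mu_a=0$.

**Step 1: the empirical objective.** Put $\hat U_{ij}=(R_{ij}-1)/(N-1)$. Define $\hat L$ as in (5), with the empirical law of the vectors $\hat U_i$ in place of $C$. Let
$$\mathcal J_N=\Bigl\{J\in\mathcal J:\ \sum_j\int J_j'\le M_N\Bigr\}.$$
Linear interpolation of $J_j$ on the grid $\{r/(N-1)\}$ preserves its grid values and its range. By Jensen's inequality it does not decrease $H_j$. On such interpolants, $\hat L$ equals the objective in (7) up to a constant. The solution of (7) therefore defines a minimizer $\hat J$ of $\hat L$ over the convex set $\mathcal J_N$.

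Hoeffding's covariance identity gives
$$\|S_J\|^2=\sum_{j,k}\iint D_{jk}(u,v)J_j'(u)J_k'(v)\,du\,dv,$$
where $D_{jk}(u,v)=\operatorname{Cov}(1\{U_j\le u\},1\{U_k\le v\})$. The same identity holds for the empirical law, with kernels $\hat D_{jk}$.

Let $\Delta_N=\max_{j,k}\sup|\hat D_{jk}-D_{jk}|$. Then $\Delta_N=O_P(N^{-1/2})$, for three reasons:

- $\max_{i,j}|\hat U_{ij}-U_{ij}|=O_P(N^{-1/2})$.
- The bivariate empirical distribution functions of the $U_i$ converge uniformly at the same rate.
- Every copula is 1-Lipschitz in each argument.

The logarithmic terms of $L$ and $\hat L$ coincide. Hence, for every $J\in\mathcal J_N$ at which they are finite,
$$|\hat L(J)-L(J)|\le\tfrac12M_N^2\Delta_N=o_P(1). \tag{13}$$

**Step 2: convergence of the totals.** Write $\|\cdot\|_N$ for the standard deviation over the $N$ subjects. Fix $G\in\mathcal J$ with $L(G)<\infty$. For large $N$ it lies in $\mathcal J_N$. The inequality (9) for $\hat L$, the minimality of $\hat J$, and (13) give
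$$\Bigl\|S_i-\sum_jG_j(\hat U_{ij})\Bigr\|_N^2\le4\{\hat L(G)-\hat L(\hat J)\}\le4g(G)+o_P(1).$$
Each $G_j$ is uniformly continuous, so $\hat U_{ij}$ may be replaced by $U_{ij}$ at a cost of $o_P(1)$. By the law of large numbers and (10),
$$\|S_G(U_i)-S_*(U_i)\|_N^2\le4g(G)+o_P(1).$$
Since $g(G)$ can be made arbitrarily small, the residuals $r_i=S_i-S_*(U_i)$ satisfy
$$\|r_i\|_N\to0\quad\text{and hence}\quad\hat s\to1\qquad\text{in probability.} \tag{14}$$

**Step 3: linearization.** The residuals are determined by the pooled sample. Given that sample, $\bar r_a-\bar r_0$ has mean zero and variance
$$\frac N{N-1}\,\|r_i\|_N^2\Bigl(\frac1{n_a}+\frac1{n_0}\Bigr).$$
By (14),
$$Z_a=\frac{\sqrt N}{v_a}\Bigl\{\frac1{n_a}\sum_{i\in a}S_*(U_i)-\frac1{n_0}\sum_{i\in0}S_*(U_i)\Bigr\}+o_P(1). \tag{15}$$
This holds both for the observed labels and for a random relabeling.

We use the finite-population central limit theorem [22] in the following form. Suppose that numbers $y_i$ satisfy $\max_i(y_i-\bar y)^2/\sum_i(y_i-\bar y)^2\to0$, and are allocated at random to groups with positive limiting fractions. Then the standardized contrasts of the group means are jointly asymptotically normal.

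The condition holds almost surely for $y_i=S_*(U_i)$, because these are independent and identically distributed with variance $1$. The permutation law of $(Z_a)_a$ therefore converges in probability to that of $(W_a)_a$. The distribution function of $\max_aW_a$ is continuous and strictly increasing, so the critical value converges as stated.

**Step 4: local alternatives.** Condition (R) makes the location family differentiable in quadratic mean. By [21, Ch. 7], the log-likelihood ratio of (1) against the null hypothesis is
$$\frac1{\sqrt N}\sum_a\mu_a\sum_{i\in a}\ell_i-\frac12\|\ell\|^2\sum_a\lambda_a\mu_a^2+o_P(1).$$
The alternatives are contiguous, so (15) and the convergence of the critical value persist under them.

The limiting covariance of the log-likelihood ratio with (15) is $\mu_a\langle S_*,\ell\rangle/v_a$. By Theorem 1(d) this equals $\mu_ae_*/v_a$. Le Cam's third lemma now proves (b).

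For least squares, the central limit theorem gives the same limit with $e_w$ in place of $e_*$. The limiting power is nondecreasing in the slope, because all $\mu_a\ge0$. With equal dose arms and a strictly best dose, so is the probability of selecting that dose. Theorem 1(b) completes the proof of (c). ∎

**Proof of Remark 1.** Compare $\hat J$ with a fixed linear score vector. This gives $\sum_j\hat\nu_jH_j(\hat J)\ge-O(1)$. Jensen's inequality gives $H_j(\hat J)\le\log M_N$. Hence $|H_j(\hat J)|=O_P(\log M_N)$ for each $j$. Replacing $\hat\nu$ by $\nu$ thus changes the objective by $o_P(1)$, both at $\hat J$ and at a fixed $G$. Step 2 uses nothing more. ∎

**Proof of Remark 2.** The baseline coordinates contribute neither to the logarithmic term nor to $m(J)$. In (11), their $G_j$ may be any square-integrable functions, by approximation in $L^2$ with smooth ones. In (13), total variation replaces range, and interpolation does not increase total variation. The totals in (7) remain unique up to a common constant, by (9). The other steps are unchanged. ∎

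### A.3 Proof of Theorem 3

In (a) and (b), write $p$ and $Q$ for the common $p_j$ and $Q_j$. The efficiency is
$$\Bigl(\int J_0'\,p\Bigr)^2\ \frac{\operatorname{Var}\bigl(d^{-1}\sum_jX_j\bigr)}{\operatorname{Var}\bigl(d^{-1}\sum_jJ_0(U_j)\bigr)}. \tag{16}$$

**Part (a).** The constants $c_1,c_2,\dots$ depend only on $J_0$. For $0<\varepsilon\le1/4$, let $I=[\tfrac12-\varepsilon,\tfrac12+\varepsilon]$. Define the margin by $Q(\tfrac12)=0$, with $Q'=\varepsilon$ on $I$ and $Q'=(\Phi^{-1})'$ elsewhere. Then $Q(1-u)=-Q(u)$ and $|Q|\le|\Phi^{-1}|$. Moreover,
$$\int J_0'p\le\operatorname{Cov}\{J_0(U_1),\Phi^{-1}(U_1)\}+\varepsilon^{-1}\int_IJ_0'\le c_1 .$$

Let $\tau(u)=(\varepsilon-|u-\tfrac12|)_+$, and let $\xi$ be a fair random sign. Given $\xi$, take the $U_j$ independent with distribution function $u-\xi\tau(u)$. Each $U_j$ is then uniform, and $D_{jk}(u,v)=\tau(u)\tau(v)\ge0$ for $j\ne k$.

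Conditioning on $\xi$ and using $\int\tau=\varepsilon^2$ gives
$$\operatorname{Var}\Bigl(d^{-1}\sum_jX_j\Bigr)\le d^{-1}+\varepsilon^6,\qquad \operatorname{Var}\Bigl(d^{-1}\sum_jJ_0(U_j)\Bigr)\ge\Bigl(\int\tau J_0'\Bigr)^2\ge c_2\varepsilon^4 .$$
With $\varepsilon=d^{-1/6}/4$, the efficiency (16) is at most $c_3d^{-1/3}$.

For $d=2$, keep the same margin. Put $U_2=U_1$ if $U_1\in I$, and $U_2=1-U_1$ otherwise. The average of $X_1$ and $X_2$ vanishes when $U_1\notin I$, and is otherwise at most $\varepsilon^2$ in absolute value. Its variance is thus at most $2\varepsilon^5$. The denominator of (16) is at least
$$2\varepsilon\operatorname{Var}\{J_0(U_1)\mid U_1\in I\}\ge c_4\varepsilon^3.$$
The efficiency is $O(\varepsilon^2)$, which tends to $0$.

**Part (b).** If $\int p=\infty$ there is nothing to prove. Otherwise rescale $X$ so that $\int p=1$. Put
$$Y(u)=d^{-1}\sum_j1\{U_j\le u\}-u .$$
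Its covariance kernel $\bar D=d^{-2}\sum_{j,k}D_{jk}$ is nonnegative. The efficiency equals $\sigma^2/\|\int Y\|^2$, where
$$\sigma^2=\operatorname{Var}\Bigl(d^{-1}\sum_jX_j\Bigr)=\iint\bar D\,dQ\,dQ\ \ge\ \frac{\operatorname{Var}X_1}d\ \ge\ \frac9{125\,d}.$$
The last step is the Hodges–Lehmann inequality $\operatorname{Var}(X_1)\,(\int_{\mathbb R}f_1^2)^2\ge9/125$ [6].

For $\eta>0$, let $\Omega=\{u:p(u)>1/\eta\}$. Its length is at most $\eta$, and $dQ\ge\eta\,du$ off $\Omega$. Since $\bar D\ge0$, every function $0\le k\le1$ that vanishes on $\Omega$ satisfies
$$\Bigl\|\int kY\Bigr\|\le\sigma/\eta. \tag{17}$$

Next we control the integral of $Y$ over $\Omega$. For $u\in\Omega$ with $u\le1-2\eta$, the set $E_u=[u,u+2\eta]\setminus\Omega$ has length at least $\eta$. Because $Y(u)+u$ is nondecreasing, $Y(u)\le Y(v)+2\eta$ for all $v\in E_u$. For $u>1-2\eta$ we have directly $Y(u)\le2\eta$. Averaging over $v\in E_u$ and integrating over $u\in\Omega$ gives
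$$\int_\Omega Y\le\int k_+Y+2\eta^2,\qquad k_+(v)=\int_{\Omega\cap[0,1-2\eta]}\frac{1\{v\in E_u\}}{|E_u|}\,du .$$
Here $0\le k_+\le1$, and $k_+$ vanishes on $\Omega$. Using intervals to the left of $u$ gives in the same way $\int_\Omega Y\ge\int k_-Y-2\eta^2$, for a function $k_-$ with the same properties.

Apply (17) to $k_+$, to $k_-$ and to the indicator of $\Omega^c$. This yields
$$\Bigl\|\int Y\Bigr\|\le\frac{3\sigma}\eta+2\eta^2 .$$
With $\eta=\sigma^{1/3}$, the efficiency is at least
$$\frac{\sigma^{2/3}}{25}\ge\frac{(9/125)^{1/3}}{25}\,d^{-1/3}\ge\frac{d^{-1/3}}{61}.$$

**Part (c).** Suppose that $w_k<0$. Increase $\delta_k$ slightly to obtain a vector $\delta^\circ$ with
$$\kappa_0:=\frac{\delta^{\circ\top}\Sigma^{-1}\delta^\circ}{\delta^\top\Sigma^{-1}\delta}<1 .$$
Choose a continuous, positive, 1-periodic function $\psi$ with $\int\psi=1$ and $\int1/\psi=\delta^\circ_k/\delta_k$. Starting from $N(0,\Sigma)$, keep the copula and replace only the $k$th quantile function by
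$$Q_k^h(u)=\int_{1/2}^uQ_k'(v)\,\psi(v/h)\,dv .$$

As $h\downarrow0$, periodic averaging gives $Q_k^h\to Q_k$ pointwise. The convergence also holds in $L^2$, because $|Q_k^h|\le(\max\psi)|Q_k|$. Hence $e_w^2\to\delta^\top\Sigma^{-1}\delta$.

For any score vector, $J_k'p_k$ is integrable under the normal margin. Periodic averaging then shows that $m(J)$ converges to its value under $N(0,\Sigma)$ with profile $\delta^\circ$. By Gaussian integration by parts, that value is
$$\langle S_J,\ \delta^{\circ\top}\Sigma^{-1}X\rangle\le\|S_J\|\,(\delta^{\circ\top}\Sigma^{-1}\delta^\circ)^{1/2}.$$
The limiting efficiency is at most $\kappa_0$, so any $\kappa\in(\kappa_0,1)$ has the stated property. ∎
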